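# Log-Concavity and the Limits of Distributed Sparse Surrogate Likelihood: A Sharp Threshold under Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which binary regression links can be used in the $\ell_1$-penalized surrogate likelihood algorithm that Wang et al. (2026a) propose for Byzantine-robust softmax regression and extend to robit regression. We consider smooth symmetric links, a standard Gaussian design in dimension $d\ge n^{1+c_0}$, and a growing number $m\le d^{O(1)}$ of machines with $n$ observations each. The parameter has unit norm and $s$ nonzero entries of size $\gtrsim s^{-1/2}$, where $s^2\log^3d=o(n)$. If the link is log-concave, the iterates reach the centralized rate up to a Byzantine term. For every other link we identify a sharp critical penalty that does not depend on $m$. From any $\ell_1$-consistent pilot, the best error of the global surrogate minimizer over all penalties is then of the single-machine order $\sqrt{s\log d/n}$, and we find its leading constant. This disproves the robit guarantee of Wang et al. (2026a). A convex modification of the master's objective restores the rate in this setting.

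## 1 Introduction

When a sparse regression model is fitted to data held on $m$ machines, the surrogate likelihood update avoids moving the observations. The master adds a linear correction, built from the workers' gradients, to its own loss and minimizes the result with an $\ell_1$ penalty. The correction cancels most of the noise in the master's gradient. The penalty can therefore be lowered from the local level $\sqrt{\log d/n}$ to the pooled level $\sqrt{\log d/N}$, where $N=mn$, and the error falls with it.

This reasoning concerns the objective near the true parameter. When $d\gg n$, however, the master's $n$ fitted values can be moved independently of one another, and the smaller penalty makes such moves cheap. If the loss is concave on some interval, then moving the fitted values in that interval lowers the corrected objective. We show that this forces the penalty back to the local level, however accurate the workers' gradients are.

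The penalized surrogate update is due to Jordan et al. (2019) and Wang et al. (2017). Fan et al. (2023) add a proximal term, a device that Lu et al. (2024) also use in sparse classification. Wang et al. (2026b) combine the update with the robust aggregation rules of Yin et al. (2018). The high-dimensional applications in these papers have convex losses. Wang et al. (2026a) treat softmax regression and then state, in their Corollary 1, the same rate for robit regression, whose loss is not convex.

Such an extension is plausible, because on a single machine convexity can often be replaced by restricted curvature conditions (Loh and Wainwright, 2015; Mei et al., 2018). Indefinite quadratic losses are known to need a side constraint (Loh and Wainwright, 2012), and Wu et al. (2026) handle an indefinite loss with Byzantine workers by controlling sparse iterates. For the ordinary Lasso, Bellec (2018) proves lower bounds from a noise barrier at small penalties and a bias at large ones. Our argument has the same two-sided form, but its barrier remains when the gradient noise is zero. To our knowledge, no earlier work shows that the surrogate update requires convexity or locates the penalty at which it breaks down.

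Under the Gaussian design and growth conditions of Section 3, we make three contributions. *First*, for every link that is not log-concave, we find the critical penalty and the smallest error attainable from an $\ell_1$-consistent pilot, with exact constants. Together with a positive result, this shows that the algorithm can maintain the distributed rate if and only if the link is log-concave. *Second*, we examine the remedies. An $\ell_1$ constraint leaves an error floor whose order we determine, a proximal term needs a weight of order at least $d/n$ to permit small penalties, and a convex surrogate built from the Fisher information works for every link. *Third*, for robit regression with $s\to\infty$, we prove a lower bound that holds for arbitrary pilots and arbitrary messages.

Section 2 describes the model. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

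### Notations

We write $[n]=\{1,\dots,n\}$ and $v_\pm=\max(\pm v,0)$. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_{\rm op}$ is the spectral norm. For $v\in\mathbb R^n$, let $|v|_n=\|v\|_2/\sqrt n$, and let $\mathbb P_n$ denote an average over $i\in[n]$. Constants $c,C>0$ may depend on the link, on the constants in the assumptions and on a fixed $\varepsilon$. "With high probability" means with probability tending to one. Inside such statements, $O(\cdot)$ and $o(\cdot)$ are deterministic bounds, uniform over the quantified variables.

**Definition 1** (Link). A link is a distribution function $F$ with a positive density $f$ and $F(v)+F(-v)=1$, whose loss $\ell=-\log F$ is three times continuously differentiable with $|\ell''|,|\ell'''|\le M$ for some $M$. It is log-concave if $\ell$ is convex.

**Definition 2** (Tails). A link is light-tailed if $\liminf_{v\to\infty}\ell(-v)/v>0$, and heavy-tailed otherwise.

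The logit and probit links are log-concave, and every log-concave link is light-tailed. A mixture of two centered logistic distributions with sufficiently different scales is light-tailed but not log-concave. Every robit link is heavy-tailed.

## 2 Problem Setup

Each of $m$ machines holds $n$ independent observations from the model
$$\mathbb P(y\mid x)=F(y\,x^\top\theta^\star),\qquad y\in\{-1,1\},\quad x\in\mathbb R^d .$$
The logit link gives softmax regression with two classes. With $z=yx$, the loss of machine $k$ and the population loss are
$$\widehat L_k(\theta)=\frac1n\sum_{i=1}^n\ell\big(\theta^\top z_i^{(k)}\big),\qquad L(\theta)=\mathbb E\,\ell(\theta^\top z).$$
Machine 1 is the master and is honest. At most $\alpha m$ other machines are Byzantine. They may see all the data and send arbitrary vectors.

The master aggregates the messages coordinate by coordinate. Option I discards the $\beta m$ largest and the $\beta m$ smallest values and averages the rest. Option II takes the median. All our results include the ordinary mean without Byzantine machines, which is Option I with $\alpha=\beta=0$.

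## 3 Main Results

### 3.1 General Links

For a binary response, the procedure of Wang et al. (2026a) is as follows.

> **Algorithm 1.** Given $\widehat\theta_0$, repeat for $t=0,1,\dots$
>
> 1. Each honest machine $k$ sends $\nabla\widehat L_k(\widehat\theta_t)$.
> 2. The master aggregates the messages into $\widetilde g_t$ and sets $b=\nabla\widehat L_1(\widehat\theta_t)-\widetilde g_t$.
> 3. With a penalty $\lambda=\lambda_{t+1}\ge0$, it computes
> $$\widehat\theta_{t+1}\in\operatorname*{argmin}_{\theta\in\mathbb R^d}\big\{\widehat L_1(\theta)-\langle b,\theta\rangle+\lambda\|\theta\|_1\big\}.\tag{1}$$

We call $\widehat\theta_t$ the pilot of the update. If there are several minimizers, one with the smallest support is returned.

**Assumption A.**

- (A1) $x\sim N(0,I_d)$, and the link $F$ is fixed.
- (A2) $\|\theta^\star\|_2=1$, the support $S$ of $\theta^\star$ has size $s$, and $|\theta_j^\star|\ge c_0/\sqrt s$ on $S$ for a constant $c_0>0$.

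**Assumption B.**

- (B1) $n\to\infty$, $d\ge n^{1+c_0}$ and $s^2\log^3d=o(n)$.
- (B2) $m\to\infty$ and $\log m=O(\log d)$.
- (B3) In Option I, $\alpha\le\beta\le1/4$ and $\beta m$ is an integer. In Option II, $\alpha\le1/4$, and we put $\beta=1/2$ in all formulas.

Define
$$\omega=\sqrt{\frac{\log d}{n}},\qquad \rho_N=\sqrt{\frac{\log d}{N}}+\beta\sqrt{\frac{\log(2/\beta)}{n}},$$
where the last term is zero if $\beta=0$. The single-machine rate is $\sqrt s\,\omega$, the distributed target is $\sqrt s\,\rho_N$, and $\rho_N=o(\omega)$.

The true margin $u=z^\top\theta^\star$ has density $2F\varphi$, where $\varphi$ is the standard normal density. Let $g\sim N(0,1)$ be independent of $u$. The Fisher weight is
$$J(v)=\frac{f(v)^2}{F(v)F(-v)}=F(v)\ell''(v)+F(-v)\ell''(-v).\tag{2}$$
With $J_0=\mathbb EJ(g)$, $J_1=\mathbb E[g^2J(g)]$ and $P=I_d-\theta^\star\theta^{\star\top}$, the population Hessian is
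$$H=\nabla^2L(\theta^\star)=J_0P+J_1\theta^\star\theta^{\star\top}.$$
It is positive definite for every link. We also write $\zeta=\operatorname{sign}(\theta^\star)$, so that $\|H^{-1}\zeta\|_2\asymp\sqrt s$.

To measure the failure of convexity, put $D(u,v)=\ell(u+v)-\ell(u)-\ell'(u)v$. Let $\kappa$ be the smallest nonnegative number such that
$$\mathbb E\,D(u,\;au+\sigma g+h)\ \ge\ -\kappa\,\|h\|_{L^2}\tag{3}$$
for all $a,\sigma\in\mathbb R$ and all square-integrable random variables $h$, with any joint law with $(u,g)$. This constant depends only on the link.

**Proposition 1.** *The constant $\kappa$ is finite, and $\kappa=0$ if and only if $F$ is log-concave.*

The critical penalty is
$$\lambda_c=\begin{cases}\kappa\sqrt{2\log(d/n)/n},&F\text{ light-tailed},\\[4pt] \max\Big\{\kappa\sqrt{2\log(d/n)/n},\ \sqrt{2J_0\log d/n}\Big\},&F\text{ heavy-tailed}.\end{cases}$$

**Theorem 1** (Sharp threshold). *Suppose Assumptions A and B hold and $F$ is not log-concave. Fix $\varepsilon\in(0,1/2)$ and a positive sequence $\delta_n\to0$. With high probability, the following hold for all pilots with $\|\widehat\theta_t-\theta^\star\|_1\le\delta_n$ and all Byzantine messages.*

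*(a) If $\lambda\le(1-\varepsilon)\lambda_c$, then either (1) has no minimizer or $\|\widehat\theta_{t+1}-\theta^\star\|_2\ge c/\sqrt{\log d}$.*

*(b) If $(1+\varepsilon)\lambda_c\le\lambda\le\lambda_c/\varepsilon$, then a minimizer exists, $\operatorname{sign}(\widehat\theta_{t+1})=\zeta$, and*
$$\big\|\widehat\theta_{t+1}-\theta^\star+\lambda H^{-1}\zeta\big\|_2=o(\lambda\sqrt s).$$

*(c) Over all $\lambda\ge0$ for which a minimizer exists,*
$$\inf_\lambda\|\widehat\theta_{t+1}-\theta^\star\|_2=(1+o(1))\,\lambda_c\|H^{-1}\zeta\|_2\asymp\sqrt{\frac{s\log d}{n}} .$$

**Remark 1.** The leading term in (c) does not involve $m$, $\alpha$ or $t$. One event covers every round and every data-dependent penalty, including a penalty chosen with knowledge of $\theta^\star$. Even the pilot $\widehat\theta_t=\theta^\star$ is sent at least this far from the truth.

The obstruction disappears when the master's part of the objective is convex. For a function $\phi$, let $\widehat\Phi_k(\theta)=n^{-1}\sum_i\phi(\theta^\top z_i^{(k)})$. *Algorithm 1$_\phi$* uses $\widehat\Phi_1$ in place of $\widehat L_1$ in steps 2 and 3, and leaves the messages unchanged.

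**Theorem 2** (Convex surrogates). *Suppose Assumptions A and B hold. Let either $F$ be log-concave and $\phi=\ell$, or $F$ be any link and $\phi''=J$. Let $\widehat\theta_0$ minimize $\widehat L_1(\theta)+A\omega\|\theta\|_1$, and take*
$$\lambda_t=A\rho_N+\omega q^t,\qquad q=\sqrt{s^2\log^3d/n},$$
*where $A$ is a sufficiently large constant. With high probability, all iterates of Algorithm 1$_\phi$ exist and satisfy*
$$\|\widehat\theta_t-\theta^\star\|_2\le C\sqrt s\,\lambda_t,\qquad\|\widehat\theta_t-\theta^\star\|_1\le Cs\lambda_t .$$

**Remark 2.** One round suffices if $ms^2\log^3d\lesssim n$, and $O(\log m)$ rounds always suffice. The proof follows the standard convex argument of Jordan et al. (2019) and Wang et al. (2017). The choice $\phi''=J$ is a version of Fisher scoring, and Tu et al. (2023) also use convex subproblems in Byzantine sparse estimation. For the logit link, this choice gives Algorithm 1 itself.

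**Corollary 1.** *Under Assumptions A and B, the initial value and penalties of Algorithm 1 can be chosen so that, with high probability, two consecutive iterates have $\ell_2$ error $O(\sqrt s\rho_N)$ and $\ell_1$ error $O(s\rho_N)$, if and only if $F$ is log-concave.*

#### 3.1.1 Side constraints and proximal terms

Two common safeguards are the $\ell_1$ constraint of Loh and Wainwright (2012, 2015) and the proximal term of Fan et al. (2023).

**Theorem 3.** *Suppose Assumptions A and B hold and $F$ is not log-concave. The following hold with high probability.*

*(a) Restrict (1) to $\|\theta\|_1\le R$, where $2\|\theta^\star\|_1\le R=o(1/\omega)$ and $\rho_N=o(R\omega^2)$. Fix a positive sequence $\delta_n\to0$. For all pilots with $\|\widehat\theta_t-\theta^\star\|_1\le\delta_nR\omega$ and all Byzantine messages,*
$$\inf_{\lambda\ge0}\|\widehat\theta_{t+1}-\theta^\star\|_2\asymp\frac{R\sqrt s\log d}{n}.$$

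*(b) Add $\frac\mu2\|\theta-\widehat\theta_t\|_2^2$ to (1), with any $\mu\ge0$, any pilot and any $b$. If some minimizer $\theta^\star+\Delta$ satisfies $\|\Delta\|_2+\omega\|\Delta\|_1\le c$, then $\lambda\ge c/\sqrt n$ or $\mu\ge cd/n$.*

**Remark 3.** Part (a) covers every pilot with $\ell_1$ error $O(s\rho_N)$. The constraint lowers the error floor, but the floor still does not decrease with $m$. For $\beta=0$, the constrained iteration cannot maintain the centralized rates once $m\gg n/(R^2\log d)$, whatever the number of rounds.

### 3.2 The Robit Model

The robit link is the Student distribution function with $\nu$ degrees of freedom (Liu, 2004). Here $f/F$, $f'/f$ and $f''/f$ are bounded, so Definition 1 holds. Since $\ell(-v)\sim\nu\log v$, the link is heavy-tailed. For such links, a lower bound holds without any condition on the pilot.

**Theorem 4.** *Let $F$ be heavy-tailed.*

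*(a) For any data, the objective in (1) is bounded below if and only if $\lambda\ge\|b\|_\infty$.*

*(b) Suppose Assumptions A and B hold and $s\to\infty$. With high probability, for every $b\in\mathbb R^d$ and $\lambda\ge0$, every minimizer $\theta^\star+\Delta$ of (1) satisfies*
$$\|\Delta\|_2+\omega\|\Delta\|_1\ge c\sqrt{s/n}.$$
*In particular, every update of Algorithm 1 that exists has $\ell_2$ error at least $c\sqrt{s/(n\log d)}$.*

**Remark 4** (Counterexample). Fix any $\nu$, and take
$$d=n^2,\qquad m=\lfloor\sqrt n\rfloor,\qquad s=\lceil\log n\rceil,\qquad\alpha=\beta=0,$$
with all nonzero coefficients equal to $s^{-1/2}$. The condition $ms^4\log^7d\lesssim n$ in Corollary 1 of Wang et al. (2026a) holds. So does its local curvature requirement, for the population loss by Lemma 1 and in restricted form for the empirical loss by Lemma 3(a).

That corollary asserts an error of $O(n^{-3/4}\log n)$. By Theorem 4, for every initial value and every penalty, the estimator either does not exist or has error at least $cn^{-1/2}$. The pooled penalized estimator does attain the asserted rate, by Lemma 4 with $b=0$ and $N$ in place of $n$. So does one round of Algorithm 1$_\phi$ with $\phi''=J$.

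## 4 Discussion

In our setting, the guarantee for the surrogate update extends from the logit link to all log-concave links and to no others. Local curvature cannot detect this boundary, because every link has a positive definite Hessian at $\theta^\star$ and satisfies restricted strong convexity there. The deciding quantity is the global constant $\kappa$, together with the tail of $F$. For example, the robit link converges to the probit link as $\nu\to\infty$, yet the update fails for every fixed $\nu$ and succeeds for the probit link.

The lower bounds concern the global minimizer, which is how Algorithm 1 is defined. They do not exclude a good local minimizer, and Theorem 2 shows that the messages carry enough information for the distributed rate. We have not treated correlated designs, the regime $d\asymp n$, or nonconvex losses with more than two classes.

## A Appendix

Let $Z$ be the master's $n\times d$ matrix with rows $z_i^\top$. Write
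$$u_i=z_i^\top\theta^\star,\qquad\xi=\nabla\widehat L_1(\theta^\star),\qquad e=\xi-b,\qquad\tau=\sqrt{2\log(d/n)} .$$
By (B1), $\tau/\sqrt n\asymp\omega$. For $\Delta\in\mathbb R^d$, put
$$r=\|\Delta\|_2,\qquad p=\tau\|\Delta\|_1/\sqrt n,\qquad\mathcal D(\Delta)=\mathbb P_nD(u_i,z_i^\top\Delta).$$
The objective in (1) at $\theta^\star+\Delta$, minus its value at $\theta^\star$, is
$$Q(\Delta)=\mathcal D(\Delta)+\langle e,\Delta\rangle+\lambda\big(\|\theta^\star+\Delta\|_1-\|\theta^\star\|_1\big).$$
Since $\|\theta^\star\|_1\le\sqrt s$ and $\|\Delta_S\|_1\le\sqrt s\,r$,
$$Q(\Delta)\ge\mathcal D(\Delta)+(\lambda-\|e\|_\infty)\|\Delta\|_1-2\lambda\sqrt s\min(1,r).\tag{4}$$

A minimizer $\theta$ with the smallest support has at most $n+1$ nonzero entries, with or without the $\ell_1$ constraint. Otherwise some $v\neq0$ on its support satisfies $Zv=0$ and $\langle\operatorname{sign}\theta,v\rangle=0$. Along $\pm v$, the $\ell_1$ norm is constant and the objective is affine, hence constant, until a coordinate vanishes. This contradicts minimality of the support. The returned minimizer therefore satisfies
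$$\|\Delta\|_1\le\sqrt{2n}\,\|\Delta\|_2.\tag{5}$$
This is the only use of the rule for ties. Throughout, we work on the events of the lemmas in Section A.2.

### A.1 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Write $w=au+\sigma g$. The quantity $\mathbb E\ell(u+w)-\mathbb E\ell(u)$ equals $L(\theta^\star+\Delta)-L(\theta^\star)$ for a vector with $\|\Delta\|_2^2=a^2+\sigma^2$. It is a Kullback–Leibler divergence, and it is positive unless $a=\sigma=0$. Also $\mathbb E[\ell'(u)w]=0$ and $\mathbb E\ell'(u)^2=J_0$.

Since $\ell\ge0$ and $\ell''\le M$, we have $|\ell'|\le\sqrt{2M\ell}$. Thus $\sqrt\ell$ is $\sqrt{M/2}$-Lipschitz. With $L^\star=L(\theta^\star)$, the triangle inequality in $L^2$ gives
$$\mathbb E\ell(u+w+h)\ge\big(\sqrt{L^\star}-\sqrt{M/2}\,\|h\|_{L^2}\big)_+^2\ge L^\star-\sqrt{2ML^\star}\,\|h\|_{L^2}.$$
Hence $\kappa\le\sqrt{2ML^\star}+\sqrt{J_0}$.

If $\ell$ is convex, then $D\ge0$ and $\kappa=0$. Otherwise there are $v_0$ and $\delta_0>0$ with
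$$\ell''\le-c\quad\text{on }[v_0-3\delta_0,\,v_0+3\delta_0].\tag{6}$$
The choice $w=0$, $h=\delta_0\mathbf 1\{|u-v_0|\le\delta_0\}$ then makes the left side of (3) negative. ∎

*Proof of Theorem 1.* By Proposition 1, $\lambda_c\asymp\omega$. By (8), with $W_n\delta_n\to0$, we have $\|e\|_\infty=o(\omega)$ uniformly over the pilots and messages considered.

**Step 1: Heavy tails.** Suppose $F$ is heavy-tailed and $\lambda\le(1-\varepsilon)\sqrt{2J_0\log d/n}$. By Lemma 2(c), $\|b\|_\infty\ge\|\xi\|_\infty-\|e\|_\infty>\lambda$. Theorem 4(a), whose proof uses no other result, shows that there is no minimizer.

**Step 2: A distant point with a lower objective.** Suppose $\lambda\le(1-\varepsilon)\kappa\tau/\sqrt n$, with either type of tail. By the minimality of $\kappa$, there are fixed $a,\sigma,h$ such that
$$\mathbb ED(u,au+\sigma g+h)<-(1-\varepsilon/2)\kappa\|h\|_{L^2}.$$
Necessarily $\|h\|_{L^2}>0$. Fix $j\notin S$, with coordinate vector $\iota_j$. The pairs $(u_i,z_{ij})$ are independent copies of $(u,g)$. Using auxiliary randomness, extend them to independent copies $(u_i,z_{ij},h_i)$ of $(u,g,h)$.

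By Lemma 2(b) and the law of large numbers, there is $\Delta'$ with
$$Z\Delta'=(h_i)_{i\le n},\qquad\|\Delta'\|_1\le(1+o(1))\sqrt n\,\|h\|_{L^2}/\tau .$$
Set $\Delta^\circ=a\theta^\star+\sigma\iota_j+\Delta'$. Then $z_i^\top\Delta^\circ=au_i+\sigma z_{ij}+h_i$. Since $\omega\sqrt s\to0$, another application of the law of large numbers gives
$$Q(\Delta^\circ)\le\mathcal D(\Delta^\circ)+(\lambda+\|e\|_\infty)\|\Delta^\circ\|_1\le-\tfrac\varepsilon2\kappa\|h\|_{L^2}+o(1).$$

On the other hand, $D(u,v)\ge-Mv^2/2$. By Lemma 2(a), every $\Delta$ satisfies $Q(\Delta)\ge-C(\chi+\chi^2)$, where $\chi=r+\omega\|\Delta\|_1$. Any minimizer therefore has $\chi\ge c$, and (5) gives $r\ge c/\sqrt{\log d}$. Steps 1 and 2 prove (a).

**Step 3: Above the threshold.** For $\lambda$ as in (b), Lemma 4 applies. The set $\{Q\le0\}$ is bounded, so a minimizer exists, and it has $r=O(\sqrt s\omega)$ and $\|\Delta\|_1=O(s\omega)$. Lemma 5 with $\Lambda=\omega$ proves (b).

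**Step 4: All penalties.** Put $r_c=\lambda_c\|H^{-1}\zeta\|_2$. If $\lambda\le(1-\varepsilon)\lambda_c$, the bound in (a) exceeds $r_c$, because $s\log^2d=o(n)$.

Now let $\lambda>(1-\varepsilon)\lambda_c$, and suppose the minimizer has $r\le r_c$. By (5),
$$\omega\|\Delta\|_1=O(\sqrt{ns}\,\omega^2)=o(1).$$
Lemma 5 with $\Lambda=\omega$ then gives $r\ge(1-\varepsilon-o(1))r_c$. By (b), the penalty $(1+\varepsilon)\lambda_c$ gives $r=(1+\varepsilon+o(1))r_c$. Since $\varepsilon$ is arbitrary, (c) follows. ∎

### A.2 Technical lemmas

The lemmas hold with high probability, under Assumptions A and B, for every link. Only Lemma 1 involves the other machines. Let $W_n\le\sqrt{\log d}$ be any sequence tending to infinity. When a sequence $\delta_n\to0$ is given, we also require $W_n\delta_n\to0$.

**Lemma 1** (Hessians and aggregated gradients). *Let $\phi=\ell$ or $\phi''=J$, and put $\Phi=\mathbb E\widehat\Phi_1$. For all $k\in[m]$ and all $\theta=\theta^\star+\Delta$ with $\|\Delta\|_1\le1$,*
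$$\|\nabla^2\widehat\Phi_k(\theta)-\nabla^2\Phi(\theta)\|_{\max}\le W_n\omega,\qquad\|\nabla^2\Phi(\theta)-H\|_{\rm op}\le C\|\Delta\|_2.\tag{7}$$
*For a pilot $\theta^\star+\Delta_t$ with $\|\Delta_t\|_1\le1$ and any Byzantine messages,*
$$\|\widetilde g_t-\nabla L(\widehat\theta_t)\|_\infty\le C\rho_N+W_n\omega\|\Delta_t\|_1,\qquad\|e\|_\infty\le C\rho_N+2W_n\omega\|\Delta_t\|_1.\tag{8}$$

**Lemma 2** (The master's design).

*(a) For all $\Delta$, $|Z\Delta|_n\le C(\|\Delta\|_2+\omega\|\Delta\|_1)$.*

*(b) For every $h\in\mathbb R^n$, the equation $Z\Delta=h$ has a solution with $\|\Delta\|_1\le(1+o(1))\|h\|_2/\tau$. It also has a solution with $\|\Delta\|_2\le2\|h\|_2/\sqrt d$.*

*(c) $\|\xi\|_\infty=(1+o(1))\sqrt{2J_0\log d/n}$. If $s\to\infty$, then $\sum_{j\in S}(\zeta_j\xi_j)_+^2\ge cs/n$.*

**Lemma 3** (Lower bounds on the master's loss). *There are constants $r_0,\eta>0$ such that, for all $\Delta$:*

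*(a) $\mathcal D(\Delta)\ge cr^2-Cp^2$ if $r\le r_0$;*

*(b) $\widehat L_1(\theta^\star+\Delta)-\widehat L_1(\theta^\star)\ge\eta\,\ell(-\eta r)$ if $r\ge r_0$ and $p\le\eta r$;*

*(c) $\mathcal D(\Delta)\ge-\kappa p-o(1)(1+r+p)$.*

**Lemma 4** (Localization). *Fix $\varepsilon>0$. If $\|e\|_\infty+\lambda_c+\varepsilon\omega\le\lambda=O(\omega)$, then $Q(\Delta)\le0$ implies $\|\Delta\|_2=O(\sqrt s\omega)$ and $\|\Delta\|_1=O(s\omega)$.*

**Lemma 5** (Expansion of a nearby minimizer). *Let $0<\Lambda=O(\omega)$, $\|e\|_\infty=o(\Lambda)$ and $\lambda\ge c\Lambda$. Suppose $\Delta$ is a local minimizer of $Q$ with*
$$Q(\Delta)\le0,\qquad\|\Delta\|_2=O(\sqrt s\Lambda),\qquad\omega^2\|\Delta\|_1=o(\Lambda).$$
*Then $\operatorname{sign}(\theta^\star+\Delta)=\zeta$ and $\|\Delta+\lambda H^{-1}\zeta\|_2=o(\sqrt s\Lambda)$.*

#### Proof of Lemma 1

The density $f=|\ell'|\exp(-\ell)$ is bounded, since $|\ell'|\le\sqrt{2M\ell}$. By (2), both choices of $\phi$ have bounded second and third derivatives and satisfy $\nabla^2\Phi(\theta^\star)=H$. The second bound in (7) follows from $\mathbb E[|x^\top\Delta|(x^\top v)^2]\le C\|\Delta\|_2$ for unit $v$.

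For the first bound, symmetrize with independent signs $\epsilon_i$, and consider on each machine
$$Y_{jl}=\sup_{\|\Delta\|_1\le1}\big|\mathbb P_n\,\epsilon_iz_{ij}z_{il}\,\phi''(u_i+z_i^\top\Delta)\big|.$$
Let $V=1+\max_{k,j}\mathbb P_n(z^{(k)}_{ij})^6$. Given the data, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) yields
$$\mathbb E_\epsilon Y_{jl}\le C\sqrt{V/n}+C\,\mathbb E_\epsilon\|\mathbb P_n\epsilon_iz_{ij}z_{il}z_i\|_\infty\le C\omega\sqrt V.$$
By bounded differences, $Y_{jl}$ is conditionally sub-Gaussian about its mean, with variance proxy $CV/n$. The maximum of these $md^2$ variables thus has conditional mean at most $C\omega\sqrt V$. Gaussian concentration for the $\ell_6$ norm and $\log^3(md)=O(n)$ give $\mathbb E\sqrt V\le C$. Markov's inequality proves (7).

Integrating (7) with $\phi=\ell$, and using $\nabla L(\theta^\star)=0$, we obtain
$$\|\nabla\widehat L_k(\widehat\theta_t)-\nabla L(\widehat\theta_t)-\nabla\widehat L_k(\theta^\star)\|_\infty\le W_n\omega\|\Delta_t\|_1\quad\text{for all }k.\tag{9}$$
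Fix a coordinate. Changing at most $\beta m$ values moves each order statistic by at most $\beta m$ ranks. The trimmed mean therefore lies between two averages of true gradients, each over $(1-2\beta)m$ machines. The median lies between two such averages over $\lceil m/4\rceil$ machines.

The variables $\ell'(u)z_j$ are centered and sub-exponential. For a given $m'$, Bernstein's inequality and a union bound show that, with probability at least $1-2d^{-2}$,
$$\max_{|\mathcal U|=m'}\Big\|\sum_{k\in\mathcal U}\nabla\widehat L_k(\theta^\star)\Big\|_\infty\le C\Big(\sqrt{\frac{m'v}{n}}+\frac vn\Big),\qquad v=\log\binom m{m'}+3\log d .$$
For Option I, apply this with $m'=m$ and $m'=2\beta m$, and subtract. For Option II, use $m'=\lceil m/4\rceil$. In both cases the relevant averages of $\nabla\widehat L_k(\theta^\star)$ have sup norm $O(\rho_N)$. Together with (9), this proves the first bound in (8). The second follows from (9) with $k=1$. ∎

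#### Proof of Lemma 2

The matrix $Z$ differs from a standard Gaussian matrix $X$ only by row signs, so it suffices to prove (a) and (b) for $X$.

(a) By a union bound, every submatrix with $n'=\lfloor n/\log d\rfloor$ columns has norm at most $4\sqrt n$. Splitting $\Delta$ into blocks of $n'$ entries in decreasing order of magnitude gives $|X\Delta|_n\le4(\|\Delta\|_2+\|\Delta\|_1/\sqrt{n'})$.

(b) The first claim is the quotient property of Gaussian matrices (Gluskin, 1989; Wojtaszczyk, 2010). We prove it with the constant we need. Fix $\varepsilon\in(0,1)$. For a unit vector $v$ and large $n$,
$$\mathbb P\big(\|X^\top v\|_\infty\le(1-\varepsilon)\tau\big)\le\exp\big\{-d\,\mathbb P(|g|>(1-\varepsilon)\tau)\big\}\le\exp\{-n(d/n)^\varepsilon\}.$$
Since $d/n\ge n^{c_0}$, we may take a union bound over a $1/n$-net of the sphere with at most $(3n)^n$ points. All columns of $X$ have norm at most $2\sqrt n$ with high probability. Hence $\|X^\top v\|_\infty\ge(1-2\varepsilon)\tau\|v\|_2$ for all $v$. The claim follows from the duality
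$$\min\{\|\Delta\|_1:X\Delta=h\}=\max\{\langle v,h\rangle:\|X^\top v\|_\infty\le1\}.$$
The second claim holds because the $n$ singular values of $X$ exceed $\sqrt d/2$ with high probability.

(c) The vector $Px$ is symmetric and independent of $(y,x^\top\theta^\star)$. We may therefore write
$$Z=(u_i)_{i\le n}\,\theta^{\star\top}+GP,\tag{10}$$
where $G$ is standard Gaussian and independent of $(u_i)$. It follows that
$$\xi=\sqrt{\mathbb P_n\ell'(u_i)^2/n}\;\gamma+O_{\mathbb P}(n^{-1/2})\,\theta^\star,\qquad\gamma\sim N(0,I_d).$$
Now $\mathbb P_n\ell'(u_i)^2\to J_0$ and $\|\gamma\|_\infty/\sqrt{2\log d}\to1$ in probability. If $s\to\infty$, then also $s^{-1}\sum_{j\in S}(\zeta_j\gamma_j)_+^2\to1/2$. Both claims follow. ∎

#### Proof of Lemma 3

**Step 1: Gaussian comparison.** We follow the use of Gordon's inequality for nonconvex losses in Zhou et al. (2022). Let $\mathbf g\sim N(0,I_n)$ and $\gamma\sim N(0,I_d)$ be independent. For every countable union $\mathcal A$ of compact subsets of $\mathbb R^d\times\mathbb R^n$,
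$$\mathbb P\big(\exists(x,v)\in\mathcal A:Gx=v\big)\le2\,\mathbb P\big(\exists(x,v)\in\mathcal A:\big\|v-\|x\|_2\mathbf g\big\|_2\le\langle\gamma,x\rangle\big).\tag{11}$$

To see this, recall the theorem of Gordon (1985). Suppose two finite centered Gaussian arrays $(U_{ij})$ and $(U'_{ij})$ have equal covariances within each row, and $U$ has covariances at least as large between different rows. Then, for any constants $c_{ij}$, the variable $\min_i\max_j(U_{ij}-c_{ij})$ stochastically dominates $\min_i\max_j(U'_{ij}-c_{ij})$.

Index the rows by $(x,v)$ and the columns by unit vectors $\psi$. With an independent $g_0\sim N(0,1)$, take
$$U=\psi^\top Gx+g_0\|x\|_2,\qquad U'=\|x\|_2\psi^\top\mathbf g-\langle\gamma,x\rangle,$$
and the constants $\psi^\top v$. The covariances differ by $(\|x\|_2\|x'\|_2-x^\top x')(1-\psi^\top\psi')$, which is nonnegative and vanishes within rows. By continuity, the comparison extends to compact $\mathcal A$. If $Gx=v$ has a solution in $\mathcal A$ and $g_0\le0$, the first min-max is nonpositive. This proves (11) for compact sets, and increasing unions give the general case.

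Condition on $(u_i)$ and use (10). With $a=\langle\theta^\star,\Delta\rangle$ and $\sigma=\|P\Delta\|_2$, we have $z_i^\top\Delta=au_i+(GP\Delta)_i$ and $a^2+\sigma^2=r^2$. Let $\mathcal A$ consist of the pairs $(P\Delta,v)$ for which one of the three claims fails when $GP\Delta$ is replaced by $v$. In (c), use a fixed $\varepsilon$ in place of $o(1)$.

We have
$$\langle\gamma,P\Delta\rangle\le\tau\|\Delta\|_1+r\Big\{\Big(\sum_j(|\gamma_j|-\tau)_+^2\Big)^{1/2}+|\langle\gamma,\theta^\star\rangle|\Big\}.$$
The sum has mean at most $4d\varphi(\tau)/\tau^3=o(n)$. By (11), it therefore suffices to prove the three claims, with high probability, when $z_i^\top\Delta$ is replaced by $w_i+h_i$. Here
$$w_i=au_i+\sigma g_i,\qquad h\in\mathbb R^n\text{ is arbitrary subject to }|h|_n\le p+o(1)r,$$
and the $(u_i,g_i)$ are independent copies of $(u,g)$. We may assume $|u|_n\le2$ and $|w|_n\le2r$.

**Step 2: Part (a).** Uniformly in $(a,\sigma)$, the law of large numbers gives
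$$\mathbb P_n\ell''(u_i)w_i^2=J_1a^2+J_0\sigma^2+o(r^2),\qquad\mathbb P_n|w_i|^3\le Cr^3 .$$
By Taylor's theorem, $\mathbb P_nD(u_i,w_i)\ge cr^2$ for $r\le r_0$, if $r_0$ is small. Moreover,
$$D(u_i,w_i+h_i)\ge D(u_i,w_i)-M|w_ih_i|-Mh_i^2/2 .$$
The average is thus at least $cr^2/2-C|h|_n^2$, which proves (a).

**Step 3: Part (b).** Put $v_i=u_i+w_i+h_i$, and note that $|h|_n\le2\eta r$. Since $(u,g)$ has full support, homogeneity and the uniform law of large numbers give $\mathbb P_n(w_i)_-\ge3c_1r$ for some $c_1>0$.

For small $\eta$ and large $r$, we then have $\mathbb P_n(v_i)_-\ge2c_1r$ and $|v|_n\le Cr$. By the Cauchy–Schwarz inequality, a fraction at least $c_2>0$ of the $v_i$ lie below $-c_1r$. Since $\ell(-c_1r)\to\infty$, there is $r_1$ such that
$$\mathbb P_n\ell(v_i)-\mathbb P_n\ell(u_i)\ge\tfrac12c_2\,\ell(-c_1r)\qquad\text{for }r\ge r_1 .$$

On the compact set $r_0\le r\le r_1$, the continuous function $\mathbb E\ell(u+w)-\mathbb E\ell(u)$ is at least some $3c_3>0$. Its empirical version is at least $2c_3$, by the uniform law of large numbers. Adding $h$ changes the average loss by at most $C|h|_n$, which is at most $c_3$ for small $\eta$. Decreasing $\eta$ once more proves (b) in both ranges.

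**Step 4: Part (c).** The empirical law of the $(u_i,g_i)$ converges to the law of $(u,g)$ in the quadratic Wasserstein distance. Given the sample, we can therefore couple a uniform index $I\in[n]$ with a copy of $(u,g)$ so that
$$\mathbb E[(u_I-u)^2+(g_I-g)^2]=o(1).$$
Set $v=u_I+w_I+h_I$ and $h'=v-u-au-\sigma g$. Then $\|h'\|_{L^2}\le|h|_n+o(1)(1+r)$. The definition of $D$ gives the identity
$$D(u_I,v-u_I)=D(u,v-u)+D(u_I,u-u_I)+\big(\ell'(u)-\ell'(u_I)\big)(v-u).$$
The left side has mean $\mathbb P_nD(u_i,w_i+h_i)$. By (3), the first term on the right has mean at least $-\kappa\|h'\|_{L^2}$. Since $|\ell''|\le M$, the other two terms contribute at most $o(1)(1+r+\|h'\|_{L^2})$ in absolute value. This proves (c). ∎

#### Proof of Lemma 4

Suppose $Q(\Delta)\le0$. Since $\lambda_c\|\Delta\|_1\ge\kappa p$ and $\lambda\sqrt s=o(1)$, inequality (4) and Lemma 3(c) give $\varepsilon\omega\|\Delta\|_1\le o(1)(1+r+p)$. Hence $p=o(1)(1+r)$.

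If $r\ge r_0$, then $p=o(r)$, and Lemma 3(b) with (4) gives
$$Q(\Delta)\ge\eta\,\ell(-\eta r)+\big(\lambda-\|e\|_\infty-\|\xi\|_\infty\big)\|\Delta\|_1-o(1).$$
For a heavy-tailed link, the first term is at least $\eta\log2$, and the second is nonnegative by Lemma 2(c). For a light-tailed link, the first term is at least $cr$, and the second is at least $-Cp=-o(r)$. Both cases contradict $Q(\Delta)\le0$.

Thus $r<r_0$ and $p=o(1)$, so that $p^2=o(\omega)\|\Delta\|_1$. Lemma 3(a) and (4) now give
$$cr^2+\tfrac\varepsilon2\omega\|\Delta\|_1\le2\lambda\sqrt s\,r,$$
which implies both bounds. ∎

#### Proof of Lemma 5

By (4), Lemma 2(a) and $D(u,v)\ge-Mv^2/2$,
$$\big(\lambda-\|e\|_\infty-C\omega^2\|\Delta\|_1\big)\|\Delta\|_1\le2\lambda\sqrt s\,r+Cr^2 .$$
The bracket is at least $\lambda/2$, so $\|\Delta\|_1=O(s\Lambda)=o(1)$. By stationarity and (7), some subgradient $\widehat\zeta$ of the $\ell_1$ norm at $\theta^\star+\Delta$ satisfies
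$$\|H\Delta+\lambda\widehat\zeta\|_\infty\le\|e\|_\infty+W_n\omega\|\Delta\|_1+Cr^2=o(\Lambda),\tag{12}$$
where we used $W_ns\omega\to0$.

For $j\notin S$, we have $(H\Delta)_j=J_0\Delta_j$. If $\Delta_j\ne0$, the $j$th entry in (12) would have absolute value at least $\lambda$. Hence $\Delta$ is supported on $S$. Since $r=o(s^{-1/2})$, (A2) shows that the signs on $S$ are correct. The vector $H\Delta+\lambda\zeta$ is therefore supported on $S$, and by (12) its Euclidean norm is $o(\sqrt s\Lambda)$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Write $\Delta_t=\widehat\theta_t-\theta^\star$. The initial estimator is (1) with $b=0$ and $e=\xi$. Lemmas 2(c) and 4 give the claim for $t=0$.

Suppose the claim holds at time $t$, and note that $\lambda_t=O(\omega)$. Define $\mathcal D$, $e$ and $Q$ with $\phi$ in place of $\ell$, so that
$$e=\nabla\widehat\Phi_1(\theta^\star)-\nabla\widehat\Phi_1(\widehat\theta_t)+\widetilde g_t .$$
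The linear terms $H\Delta_t$ cancel. By Lemma 1, for large $A$ and $n$,
$$\|e\|_\infty\le C\rho_N+2W_n\omega\|\Delta_t\|_1+C\|\Delta_t\|_2^2\le\tfrac A4\rho_N+\tfrac q4\lambda_t\le\tfrac12\lambda_{t+1}.$$
Here we used $W_ns\omega=o(q)$.

Take $\lambda=\lambda_{t+1}$ and any $\Delta$ with $Q(\Delta)\le0$. By (4),
$$\mathcal D(\Delta)+\tfrac\lambda2\|\Delta\|_1\le2\lambda\sqrt s\,r .$$
Convexity of $\phi$ gives $\mathcal D\ge0$, and hence $\|\Delta\|_1\le4\sqrt s\,r$. If also $\|\Delta\|_1\le c_1$ for a small constant $c_1$, then (7) gives
$$\mathcal D(\Delta)\ge2cr^2-W_n\omega\|\Delta\|_1^2\ge cr^2 .$$
In that case $r\le C\sqrt s\lambda$ and $\|\Delta\|_1\le Cs\lambda=o(1)$, with $C$ independent of $t$.

The convex set $\{Q\le0\}$ contains $0$ and misses the sphere $\|\Delta\|_1=c_1$, so it lies inside that sphere. A minimizer therefore exists and obeys both bounds. This completes the induction.

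For Corollary 1, the "if" part is Theorem 2 with $\phi=\ell$. For the converse, an iterate with $\ell_1$ error $O(s\rho_N)=o(1)$ is a pilot covered by Theorem 1. If $F$ is not log-concave, the next iterate has $\ell_2$ error at least $c\sqrt s\omega$, while $\rho_N=o(\omega)$. ∎

### A.4 Proof of Theorem 3

**Step 1: A perturbation that does not depend on $b$.** Let $\theta=\theta^\star+\Delta$, where $r+\omega\|\Delta\|_1$ is below a small constant. With $v_0,\delta_0$ from (6), at least $2c_1n$ indices satisfy $|u_i-v_0|\le\delta_0$. By Lemma 2(a), at most $c_1n$ indices satisfy $|z_i^\top\Delta|>\delta_0$.

For $n'\le c_1n$, choose $n'$ indices with $|z_i^\top\theta-v_0|\le2\delta_0$. Let $h$ equal $\delta_0$ on these indices and zero elsewhere. If $Z\Delta'=h$, then (6) gives
$$\widehat L_1(\theta+\Delta')+\widehat L_1(\theta-\Delta')-2\widehat L_1(\theta)\le-cn'/n .$$
Suppose $\theta$ is a minimizer and both points $\theta\pm\Delta'$ are feasible. Adding the two optimality inequalities cancels the linear terms and yields
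$$cn'/n\le2\lambda\|\Delta'\|_1+\mu\|\Delta'\|_2^2,\tag{13}$$
where $\mu=0$ in part (a).

**Step 2: Part (b).** Take $n'=\lfloor c_1n\rfloor$ and the second solution in Lemma 2(b). Then $\|\Delta'\|_2^2\le Cn/d$ and $\|\Delta'\|_1\le C\sqrt n$. By (13), $\lambda\sqrt n+\mu n/d\ge c$.

**Step 3: Lower bound in (a).** Put $\Lambda=R\omega^2$. By (8), $\|e\|_\infty=o(\Lambda)$. Suppose $r\le\sqrt s\Lambda$, as otherwise there is nothing to prove. Then (5) gives $\|\Delta\|_1=o(R)$, so $\|\theta\|_1\le3R/4$ and Step 1 applies.

Take $n'=\lfloor c_2R^2\tau^2\rfloor$, which tends to infinity and is $o(n)$. For small $c_2$, the first solution in Lemma 2(b) has $\|\Delta'\|_1\le R/4$. Thus (13) gives $\lambda\ge cR\tau^2/n\ge c'\Lambda$. The minimizer is interior and $\omega^2\|\Delta\|_1=o(\Lambda)$, so Lemma 5 gives $r\ge c\sqrt s\Lambda$.

**Step 4: Upper bound in (a).** Take $\lambda=C_1\Lambda$. Every feasible $\Delta$ has $\|\Delta\|_1\le2R$, and hence $p=o(1)$. If $r\ge r_0$, Lemma 3(b) gives $Q(\Delta)\ge\eta\log2-O(R\omega)>0$. A minimizer therefore has $r<r_0$.

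Since $p^2\le4\Lambda\|\Delta\|_1$, Lemma 3(a) and (4) give $cr^2\le2\lambda\sqrt s\,r$ when $C_1$ is large. Hence $r=O(\sqrt s\Lambda)$. ∎

### A.5 Proof of Theorem 4

(a) If $\lambda\ge\|b\|_\infty$, the objective is nonnegative. Suppose instead that $|b_j|>\lambda$, and put $B=1+\max_i|z_{ij}|$. Since $\ell$ is decreasing, the objective at $\theta=(v/B)\operatorname{sign}(b_j)\,\iota_j$, for $v>0$, is at most
$$\ell(-v)-(|b_j|-\lambda)v/B .$$
This tends to $-\infty$ along a sequence $v\to\infty$ with $\ell(-v)/v\to0$.

(b) By (a), the existence of a minimizer $\theta=\theta^\star+\Delta$ forces $\lambda\ge\|b\|_\infty$. We may assume $r<c_0/\sqrt s$, since $s^2=o(n)$. The signs on $S$ are then correct, and stationarity gives
$$\zeta_j\nabla_j\widehat L_1(\theta)=\zeta_jb_j-\lambda\le0\qquad(j\in S).$$
Let $Z_S$ consist of the columns of $Z$ in $S$. Lemma 2(a) implies $\|Z_S\|_{\rm op}\le C\sqrt n$. Using Lemma 2(c) and then Lemma 2(a), we obtain
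$$c\sqrt{\frac sn}\le\Big(\sum_{j\in S}(\zeta_j\xi_j)_+^2\Big)^{1/2}\le\big\|(\xi-\nabla\widehat L_1(\theta))_S\big\|_2\le\frac Mn\|Z_S\|_{\rm op}\|Z\Delta\|_2\le C(r+\omega\|\Delta\|_1).$$
The last assertion of the theorem follows from (5). ∎
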